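\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\fF}{\mathfrak F}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fK}{\mathfrak K}
\newcommand{\sV}{\mathsf V}
\newcommand{\sL}{\mathsf L}
\newcommand{\sS}{\mathsf S}
\newcommand{\sK}{\mathsf K}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sN}{\mathsf N}
\newcommand{\sU}{\mathsf U}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\Tk}{\operatorname{Tk}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\pcode}{\mathbf P_{\mathbf{Code}}}
\newcommand{\ptr}[1]{\mathbf P_{\le #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
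\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\title{Covering Relations Determine\\ Combinatorial Neural Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A combinatorial neural code is a collection of subsets of $[n]$, here always including the empty set, that records which neurons fire together. Isomorphism classes of codes, ordered by surjective morphisms, form a graded poset $\pcode$, whose covering relations were described by Jeffs and Trang. We ask what is lost if the codes are erased and only the covering relations are kept, and we show that nothing is lost: the Hasse diagram of $\pcode$, as an unlabelled undirected graph, has no nontrivial automorphism. In every rank at least two there are distinct codes with the same lower covers, but a code of rank $r$ is singled out by its position among the codes of rank $O(r^3)$. We also show that a relation on $\pcode$ is first-order definable from the order if and only if it is arithmetical. In particular, one formula that mentions only the order defines the open convex codes, and the first-order theory of $\pcode$ is undecidable.
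\end{abstract}

\section{Introduction}\label{sec:intro}

A place cell is a hippocampal neuron that fires when an animal is in one particular region, called its place field \cite{od71}. Place fields are often roughly convex. The theory of neural codes \cite{civy13} studies what can be learned about such regions from the list of sets of neurons that fire together.

\begin{definition}[Neural codes and convexity]
A \textbf{code} is a collection $\cC$ of subsets of $[n]=\{1,\dots,n\}$ with $\emptyset\in\cC$. Its elements are \textbf{codewords}, and the elements of $[n]$ are \textbf{neurons}. The code is \textbf{open convex in $\R^d$} if there are convex open sets $U_1,\dots,U_n\subseteq\R^d$ with
\[
\cC=\bigl\{\{i\mid p\in U_i\}\;\big|\; p\in\R^d\bigr\},
\]
and it is \textbf{open convex} if this holds for some $d$.
\end{definition}

Jeffs \cite{morphisms,thesis} organized the isomorphism classes of codes into a poset $\pcode$ in which the open convex codes form a down-set. Kunin, Lienkaemper, and Rosen \cite{klr} showed that the codes realizable by open convex polytopes are those lying below codes of representable oriented matroids. The codes covered by a given code were described in \cite{sunflowers}, and Jeffs and Trang \cite{jt} constructed the codes that cover it. Geraci, Kunin, and Seceleanu \cite{gks} related covering maps to Boolean matrix factorization and introduced an invariant, the defect, that changes by at most one along a covering relation.

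These results start from a code and compute its neighbours, so the Hasse diagram of $\pcode$ can now be generated level by level. We consider the opposite direction, which to our knowledge has not been studied.

\begin{question}\label{q:main}
Erase the codes from the Hasse diagram of $\pcode$ and keep only the graph. Can one tell which code stood at each vertex? Can a property such as convexity be expressed in terms of the order alone?
\end{question}

Looking downward is not enough. The codes $\{\emptyset,13,23\}$ and $\{\emptyset,3,13,23\}$ cover the same two codes, although only the second is open convex. Our first theorem says that looking upward removes every such ambiguity, and bounds how far one has to look. The poset is graded, with finitely many codes of each rank (Section~\ref{sec:poset}). We write $\ptr M$ for the subposet of codes of rank at most $M$.

\begin{theorem}\label{thm:rigid}
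The following hold.
\begin{itemize}
\item[(i)] The Hasse diagram of $\pcode$, as an undirected graph, has no nontrivial automorphism.
\item[(ii)] There is an absolute constant $c$ such that, for $r\ge1$ and $M\ge cr^3$, every automorphism of the poset $\ptr M$ fixes every code of rank at most $r$.
\item[(iii)] For every $r\ge2$, some automorphism of $\ptr r$ moves a code of rank $r$.
\end{itemize}
\end{theorem}

For the second half of Question~\ref{q:main}, call a relation on $\pcode$ \emph{definable} if it is defined by a first-order formula, without parameters, whose only non-logical symbol is $\le$. Fix a computable list $\langle0\rangle,\langle1\rangle,\dots$ of all codes. A relation $R$ on $\pcode$ is \emph{arithmetical} if the set of tuples $(e_1,\dots,e_k)$ with $R(\langle e_1\rangle,\dots,\langle e_k\rangle)$ is first-order definable in $(\mathbb N,+,\times)$. Equivalently, this set arises from a decidable relation by applying finitely many quantifiers over $\mathbb N$.

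\begin{theorem}\label{thm:definable}
A relation on $\pcode$ is definable if and only if it is arithmetical.
\end{theorem}

\begin{corollary}\label{cor:main}
The following are definable: each individual code, the intersection-completion map, the class of codes of representable oriented matroids, the class of open convex codes, and for each $d$ the class of codes that are open convex in $\R^d$. The first-order theory of $\pcode$ is computably equivalent to that of $(\mathbb N,+,\times)$, and so is undecidable.
\end{corollary}

The closest earlier work is that of Je\v{z}ek and McKenzie \cite{jm1}, who proved that every finite semilattice is definable in the embeddability order of finite semilattices. The trunks of a code form a semilattice, but their theorem does not apply to $\pcode$. A code is not determined by its semilattice, as the two codes above show. Minors must also preserve disjointness of trunks, so the two orders differ even on intersection-complete codes. Similar questions have been answered for finite posets \cite{jm2}, digraphs \cite{kunos}, and graphs \cite{wires}, where duality or complementation gives a nontrivial automorphism. Statements like Theorem~\ref{thm:definable} are known for the subword order \cite{ksy} and for graph orders \cite{thinniyam}. From this literature we take the general plan of tagging the points of a structure with distinct members of an infinite antichain and later removing the tags. The main new difficulty is that a code also records when a trunk is a union of other trunks. This is a relation of unbounded arity, and our tags are built to detect it.

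Section~\ref{sec:poset} recalls the poset and describes it by families of sets. Section~\ref{sec:main} proves the results above. Two supporting results are in the appendices: Appendix~\ref{app:stars} recognizes the simplest codes and defines arithmetic on them, and Appendix~\ref{app:convex}, used only for Corollary~\ref{cor:main}, checks that open convexity is arithmetical.

\section{The Poset of Codes and Families of Sets}\label{sec:poset}

We use the conventions of \cite{thesis,jt}.

\begin{definition}[Trunks, morphisms, and minors]
The \textbf{trunk} of $\sigma\subseteq[n]$ in $\cC$ is $\Tk_\cC(\sigma)=\{c\in\cC\mid\sigma\subseteq c\}$. It is \textbf{proper} if it is neither empty nor all of $\cC$. A map $f:\cC\to\cD$ is a \textbf{morphism} if preimages of proper trunks are proper trunks. We write $\cD\le\cC$, and call $\cD$ a \textbf{minor} of $\cC$, if there is a surjective morphism $\cC\to\cD$. The resulting poset of isomorphism classes is $\pcode$. The \textbf{rank} $\rk\cC$ is the number of proper trunks of $\cC$.
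\end{definition}

We identify isomorphic codes. It will be convenient to give every proper trunk a neuron of its own.

\begin{definition}[Families and copies]
A \textbf{family} is a finite collection $\fF$ of nonempty finite sets, its \textbf{members}, such that the intersection of two members is empty or a member. A \textbf{subfamily} is a subcollection that is itself a family. The \textbf{code of $\fF$} has the members as its neurons. Its codewords are $\emptyset$ and the sets $\{T\in\fF\mid p\in T\}$ for points $p$. We say that $\fF$ \textbf{presents} $\cC$ if its code is isomorphic to $\cC$. A \textbf{copy} of $\cD$ in $\fF$ is a subfamily that presents $\cD$.
\end{definition}

The next lemma restates facts from \cite{morphisms,sunflowers,jt}.

\begin{lemma}\label{lem:dictionary}
Every code $\cC$ is presented by the family of its proper trunks and has at most $\rk\cC$ nonempty codewords. If $\fF$ is any family presenting $\cC$, then:
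\begin{itemize}
\item[(i)] The members of $\fF$ correspond bijectively to the proper trunks of $\cC$. The correspondence preserves and reflects inclusions, disjointness, intersections, and unions.
\item[(ii)] $\cD\le\cC$ if and only if $\fF$ contains a copy of $\cD$.
\item[(iii)] $\cC$ covers $\cD$ if and only if $\cD\le\cC$ and $\rk\cC=\rk\cD+1$.
\end{itemize}
\end{lemma}
\begin{proof}
Add one point lying in no member of $\fF$. The map $p\mapsto\{T\mid p\in T\}$ is then onto the code of $\fF$, and it pulls the trunk of a nonempty set of members back to their intersection. This gives (i). The map sending a codeword of $\cC$ to the set of proper trunks containing it is injective and, by (i), matches proper trunks with proper trunks. So these trunks present $\cC$. Distinct nonempty codewords $c$ have distinct proper trunks $\Tk_\cC(c)$.

A surjective morphism $\cC\to\cD$ pulls the proper trunks of $\cD$ back to a subfamily with the same code. Conversely, forgetting the neurons outside a subfamily is a surjective morphism. This gives (ii). If $\fG\subsetneq\fF$ is a subfamily, then adding an inclusion-minimal member of $\fF\setminus\fG$ gives another subfamily, and (iii) follows.
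\end{proof}

Thus $\pcode$ is graded by rank, each rank is finite, and $\le$ is decidable. By (i), the notions below do not depend on the presenting family.

The \emph{sum} $\cC+\cD$ is presented by the union of two families on disjoint sets of points, and $k\cC$ is a sum of $k$ copies of $\cC$. The \emph{components} of a family are those of its intersection graph. An \emph{atom} is an inclusion-minimal member, and $\omega(\cC)$ is the number of atoms. An atom is contained in every member that it meets. Two members \emph{cross} if they meet and neither contains the other. Table~\ref{tab:codes} names the codes we use most.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|}
\hline
\textbf{Code} & \textbf{Presenting family} & \textbf{Rank}\\ \hline
$\sV_k$, $k\ge0$ & $k$ pairwise disjoint sets & $k$\\ \hline
$\sL_k$, $k\ge1$ & a chain $T_1\subsetneq\dots\subsetneq T_k$ & $k$\\ \hline
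$\sQ_k$, $k\ge2$ & such a chain and a set $R\supsetneq T_1$ with $R\cap T_k=T_1$ & $k+1$\\ \hline
$\sK_k$, $k\ge2$ & $k$ disjoint sets and their union & $k+1$\\ \hline
$\sS_k$, $k\ge1$ & $k$ disjoint sets and a set properly containing their union & $k+1$\\ \hline
$\sN=\sL_2+\sV_1$ & two nested sets and a set disjoint from both & $3$\\ \hline
\end{tabular}
\caption{Basic codes.}\label{tab:codes}
\end{table}

In $\sK_k$ and $\sS_k$ we call the $k$ disjoint sets \emph{leaves} and the other member the \emph{top}. A \emph{star forest} is a possibly empty sum of codes $\sV_1$, $\sS_k$, and $\sK_k$. Three facts follow directly from Lemma~\ref{lem:dictionary}.
\begin{itemize}
\item $\sV_k\le\cC$ if and only if $\omega(\cC)\ge k$.
\item Two crossing members and their intersection form a copy of $\sQ_2$. Hence a code is a star forest if and only if neither $\sQ_2$ nor $\sL_3$ is a minor of it.
\item A copy of $\sK_k$ in a star forest is an entire component.
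\end{itemize}
In particular the codes $\sK_k$ form an antichain. They are among the minimally non-convex codes of \cite{morphisms}, and they will be our tags.

We need two more invariants. Let $\cC^\circ$ be the sum of the components of $\cC$ that are not chains, where a single member counts as a chain. Call $\cC$ \emph{chain-free} if $\cC^\circ=\cC$. For $\ell\ge1$, let $\omega_\ell(\cC)$ count the atoms that are the smallest member of some chain of $\ell$ members. The function $\omega_\ell$ is additive on sums.

\begin{lemma}\label{lem:monotone}
In any copy of $\cD$ in a family presenting $\cC$, the part $\cD^\circ$ lies within $\cC^\circ$. In particular $\cD\le\cC$ implies $\cD^\circ\le\cC^\circ$. It also implies $\omega_\ell(\cD)\le\omega_\ell(\cC)$ for all $\ell$.
\end{lemma}
\begin{proof}
Each component of the copy lies in one component of the family, and every subfamily of a chain is a chain. For the last claim, choose an atom of the family inside each atom of the copy. The chosen atoms are distinct, and each can replace the larger set at the bottom of any chain.
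\end{proof}

\section{Recovering Codes from Their Positions in $\pcode$}\label{sec:main}

We recognize all codes in nine steps, each using only codes recognized earlier. The starting point is the following result, proved in Appendix~\ref{app:stars}.

\begin{proposition}\label{prop:base}
The following hold.
\begin{itemize}
\item[(i)] The code $\sN$, the class of star forests, the set $\{\sV_k\mid k\ge0\}$, and the map $\sV_k\mapsto\sK_k$ for $k\ge2$ are definable.
\item[(ii)] For $M\ge4$, every automorphism of $\ptr M$ fixes $\sN$, preserves the class of star forests, and fixes $\sV_k$ and $\sK_k$ for $k\le M-2$.
\item[(iii)] If $k\in\mathbb N$ is identified with $\sV_k$, then addition and multiplication are definable.
\end{itemize}
\end{proposition}

\begin{definition}[Descriptions]
A code $\cA$ is \textbf{sealed} in $\cX$ if every minor of $\cX$ that covers $\cA$ is a star forest or does not lie above $\sN$. A \textbf{condition} on an unknown code $\cX$ is either ``$\cX$ is a star forest'' or one of the following statements about a code $\cA$, called its \textbf{parameter}:
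\[
\cA\le\cX,\qquad \cA\not\le\cX,\qquad \cX\le\cA,\qquad \cX\not\le\cA,\qquad
\cX\text{ covers }\cA,\qquad \cA\text{ is sealed in }\cX .
\]
A \textbf{description} of $\cC$ is a finite list of conditions together with the word ``least'' or ``greatest'', such that $\cC$ is the least, respectively greatest, solution of the list in $\pcode$.
\end{definition}

Call a decidable class $\mathbf A\subseteq\pcode$ \emph{legible} if the relation $\{(\sV_e,\langle e\rangle)\mid\langle e\rangle\in\mathbf A\}$ is definable. Finite unions of legible classes are legible. The class of all $\sV_k$ and $\sK_k$ is legible by Proposition~\ref{prop:base}, since ``$\langle e\rangle\cong\sV_k$'' and ``$\langle e\rangle\cong\sK_k$'' are decidable relations in $e$ and $k$. The next lemma lets one set of descriptions serve for both main theorems.

\begin{lemma}\label{lem:transfer}
The following hold.
\begin{itemize}
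\item[(i)] Let $M\ge4$, and suppose that $\cC$ and the parameters of a description of $\cC$ lie in $\ptr M$. An automorphism of $\ptr M$ that fixes the parameters also fixes $\cC$.
\item[(ii)] Let $\mathbf A$ be legible and $\mathbf B$ decidable. If an algorithm produces for each code in $\mathbf B$ a description with parameters in $\mathbf A$, then $\mathbf B$ is legible.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), note that $\ptr M$ is a down-set. By Proposition~\ref{prop:base}(ii), the automorphism permutes the solutions lying in $\ptr M$, so it fixes the least or greatest of them.

For (ii), let $\theta(a,y)$ be a formula showing that $\mathbf A$ is legible. There are seven kinds of condition, each expressed by a formula $\kappa(x,y)$ in the unknown and the parameter; we give the star forest condition the dummy parameter $\sV_0$. Let $O_\kappa(e,a)$ say that the description of $\langle e\rangle\in\mathbf B$ contains a condition of kind $\kappa$ with parameter $\langle a\rangle$. This relation is decidable, hence definable by Proposition~\ref{prop:base}(iii). The solutions $x$ of the description are defined, uniformly in $e$, by
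\[
\bigwedge_\kappa\ \forall a\,\forall y\ \bigl(O_\kappa(e,a)\wedge\theta(a,y)\rightarrow\kappa(x,y)\bigr).
\]
Being the least or the greatest solution is first-order, and the choice between the two is decidable from $e$.
\end{proof}

We first explain what sealing means for a tag. Let $\fK$ be a copy of $\sK_k$ with top $t$. A member $s\notin\fK$ \emph{cuts} $\fK$ if it meets $t$ and does not contain $t$.

\begin{lemma}\label{lem:sealed}
Let $\fF$ present $\cX$. Then $\sK_k$ is sealed in $\cX$ if and only if no member of $\fF$ cuts a copy of $\sK_k$.
\end{lemma}
\begin{proof}
The minors of $\cX$ that cover $\sK_k$ are presented by the subfamilies $\fK\cup\{s\}$, where $\fK=\{a_1,\dots,a_k,t\}$ is a copy of $\sK_k$ and $s\notin\fK$. If $s$ is disjoint from $t$, this subfamily is a star forest. If $s\supsetneq t$, it contains no copy of $\sN$, because its two non-atoms meet every member.

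If $s$ cuts $\fK$, then $s\cap t$ is a leaf or equals $s$. After renumbering the leaves, one of the following holds.
\begin{itemize}
\item $s\cap t=a_1\ne s$. Then $\{a_1,s,t\}$ presents $\sQ_2$ and $\{a_1,s,a_2\}$ presents $\sN$.
\item $s\subsetneq a_1$. Then $\{s,a_1,t\}$ presents $\sL_3$ and $\{s,a_1,a_2\}$ presents $\sN$.
\item $s\subsetneq t$ and $s$ lies in no leaf. Then each $s\cap a_i$ is empty or $a_i$, so we may assume that $s$ properly contains $a_1$ and misses $a_2$. Now $\{a_1,s,t\}$ presents $\sL_3$ and $\{a_1,s,a_2\}$ presents $\sN$.
\end{itemize}
So sealing fails exactly when some $s$ cuts some $\fK$ and $\fK\cup\{s\}$ is a subfamily. The latter requirement holds whenever $s$ is inclusion-minimal among the members cutting $\fK$. Indeed, a nonempty intersection of $s$ with a member of $\fK$ either belongs to $\fK$ or cuts it, and in the second case it equals $s$.
\end{proof}

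For a finite set $I\subseteq\{2,3,\dots\}$, put $\Lambda_I=\sum_{k\in I}\sK_k$ and $n(I)=\sum_{k\in I}k$. If $|I|\ge2$, let $\sU_I$ be obtained from $\Lambda_I$ by adding the union of all tops as a new member.

\begin{lemma}[Steps 1 and 2]\label{lem:unions}
The code $\Lambda_I$ is the least star forest above all $\sK_k$ with $k\in I$. If $|I|\ge2$, then $\sU_I$ is the only code that covers $\Lambda_I$ and lies above $\sK_{n(I)}$.
\end{lemma}
\begin{proof}
The first claim holds because a copy of $\sK_k$ in a star forest is a component. The code $\sU_I$ has both stated properties. Conversely, suppose that a family consists of a copy of $\Lambda_I$ and one more member $s$, and contains a copy of $\sK_{n(I)}$ with top $t$. The top of a summand $\sK_k$ contains at most $k+1$ pairwise disjoint members, while $n(I)\ge k+2$. Hence $t=s$. So $s$ is the union of $n(I)$ pairwise disjoint members of $\Lambda_I$, and these can only be all of its leaves.
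\end{proof}

We can now replace the points of an arbitrary family by distinct tags.

\begin{definition}[Tagged codes]
Let $m\ge2$, and let $\fG$ be a possibly empty family of subsets of $[m]$, each with at least two elements. For $j\in[m]$ put $k_j=m(m+j)$, and choose pairwise disjoint \textbf{blocks} $B_j$ with $|B_j|=k_j$. For $T\subseteq[m]$ write
\[
T^*=\bigcup_{j\in T}B_j,\qquad I(T)=\{k_j\mid j\in T\}.
\]
The \textbf{tagged code} $\sZ_m(\fG)$ is presented by the family consisting of the singletons contained in blocks, the blocks, and the sets $T^*$ with $T\in\fG$.
\end{definition}

Since $k_j\le2m^2$, we have
\begin{equation}\label{eq:rank}
\rk\sZ_m(\fG)\le 2m^3+m+|\fG|.
\end{equation}

\begin{lemma}[Step 3]\label{lem:tagged}
Let $I=I([m])$. Then $\sZ_m(\fG)$ is the least code $\cX$ such that
\begin{itemize}
\item[(a)] $\Lambda_I\le\cX$ and $\sV_{n(I)+1}\not\le\cX$,
\item[(b)] $\sK_{k_j}$ is sealed in $\cX$ for every $j\in[m]$, and
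\item[(c)] $\sU_{I(T)}\le\cX$ for every $T\in\fG$.
\end{itemize}
\end{lemma}
\begin{proof}
The tagged code satisfies (a) and (c) by construction. For (b), consider a copy of $\sK_{k_j}$ in it. The top and all non-singleton leaves are unions of blocks. Hence the singleton leaves fill up the blocks indexed by some $J\subseteq[m]$, and the number $b$ of other leaves satisfies
\[
k_j=b+\sum_{i\in J}k_i,\qquad 0\le b\le m-|J|.
\]
The right side of the equation is at most $m$ if $J$ is empty, and exceeds $2m^2$ if $|J|\ge2$. So $|J|=1$. Then $m$ divides $b$ and $b<m$, which gives $b=0$ and $J=\{j\}$. The copy is therefore $B_j$ with its singletons. No member cuts it, and (b) follows from Lemma~\ref{lem:sealed}.

Now let $\fF$ present any solution. Fix a copy of $\Lambda_I$ in $\fF$, and let $t_j$ be the top of its summand $\sK_{k_j}$. By (b) and Lemma~\ref{lem:sealed}, the leaves of every copy of every $\sK_{k_j}$ are atoms of $\fF$. By (a), the leaves of the fixed copy of $\Lambda_I$ are all the atoms.

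Take any copy of $\sK_{k_j}$, with top $t$. It shares a leaf with one of the fixed summands, so $t$ meets some $t_i$. If $t\ne t_i$, then neither top belongs to the other's copy, since tops are not atoms. As neither copy is cut, each top contains the other, a contradiction. Thus $t=t_i$, and counting the atoms inside $t$ gives $i=j$.

It now follows from (c) that $\bigcup_{j\in T}t_j\in\fF$ for every $T\in\fG$. These unions and the fixed copy of $\Lambda_I$ form a copy of $\sZ_m(\fG)$.
\end{proof}

It remains to remove the tags. The difficulty is that a fragment of a tag can imitate an atom of the code we want. We begin with the codes for which this cannot happen.

\begin{definition}[Branched codes]
A code is \textbf{branched} if, in a presenting family, every atom is the intersection of two members that properly contain it.
\end{definition}

Take the family of proper trunks of a code $\cC\ne\sV_0$ and replace each point by two points. By Lemma~\ref{lem:dictionary}, this presents $\cC$ by a family $\fF$ of subsets of $[m]$, each with at least two elements, where $2\le m\le2\rk\cC$.

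\begin{lemma}[Step 4]\label{lem:branched}
Let $\cC\ne\sV_0$ be branched, with $\fF$ and $m$ as above. Then $\cC$ is the least code $\cX$ such that $\cX\le\sZ_m(\fF)$ and $\cX\not\le\sZ_m(\fG)$ for every subfamily $\fG\subsetneq\fF$.
\end{lemma}
\begin{proof}
The sets $T^*$ show that $\cC\le\sZ_m(\fF)$. Consider a copy of $\cC$ in $\sZ_m(\fG)$. It contains no singleton, since a singleton would be an atom and every larger member containing it contains its whole block. It then contains no block, since a block would be an atom and any two larger members containing it intersect in some $T^*$ with $|T|\ge2$. So the copy has at most $|\fG|$ members, which is impossible for $\fG\subsetneq\fF$. Hence $\cC$ is a solution.

Given any solution $\cX$, take a copy of it in $\sZ_m(\fF)$, and let $\fG$ consist of those $T\in\fF$ for which $T^*$ is in the copy. Then $\fG$ is a subfamily and $\cX\le\sZ_m(\fG)$. This forces $\fG=\fF$, so $\cC\le\cX$.
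\end{proof}

The codes $\sQ_h$ and their sums are branched. Any other code can be made branched by attaching its atoms to two long chains, and the attaching sets can then be removed.

\begin{lemma}[Steps 5 and 6]\label{lem:chains}
For $h\ge2$, the code $2\sL_h$ is the greatest $\cX$ with $\cX\le2\sQ_h$ and $\sQ_2\not\le\cX$. If $\cD\ne\sV_0$ and $h\ge\rk\cD+3$, one can construct a branched code $\cE$ of rank at most $3\rk\cD+2h$ such that $\cD+2\sL_h$ is the greatest $\cX$ with
\[
2\sL_h\le\cX\le\cE,\qquad \sQ_h\not\le\cX .
\]
\end{lemma}
\begin{proof}
A subfamily of $\sQ_h$ without crossing members is a chain of at most $h$ members. This proves the first claim.

For the second, present $\cD+2\sL_h$ by a family $\fF$ for $\cD$ and two chains $T_1\subsetneq\dots\subsetneq T_h$ and $T_1'\subsetneq\dots\subsetneq T_h'$. For each atom $a$ of $\fF$, add the two \emph{connectors} $a\cup T_1$ and $a\cup T_1'$. A connector meets any other member in an atom of $\fF$, in $T_1$, in $T_1'$, or not at all. So we obtain a family, and we let $\cE$ be its code. Its atoms are $T_1$, $T_1'$, and the atoms of $\fF$. It is branched because
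\[
a=(a\cup T_1)\cap(a\cup T_1'),\qquad T_1=(a\cup T_1)\cap T_2,\qquad T_1'=(a\cup T_1')\cap T_2'.
\]

A chain containing a connector has at most two members, and a chain in $\fF$ has fewer than $h$. Hence the two given chains are the only chains of $h$ members. Any copy in $\cE$ of a solution $\cX$ must contain both. It then contains no connector, since a connector and its chain present $\sQ_h$. So $\cX\le\cD+2\sL_h$. Finally, $\cD+2\sL_h$ is itself a solution, since in it no member crosses a member of either long chain.
\end{proof}

\begin{lemma}[Step 7]\label{lem:chainfree}
Let $\cC$ be chain-free and $h=\rk\cC+3$. Then $\cC$ is the least code $\cX$ such that $\cX\le\cC+2\sL_h$ and $\cX\not\le\cD+2\sL_h$ for every $\cD<\cC$.
\end{lemma}
\begin{proof}
If $\cC\le\cD+2\sL_h$, then $\cC=\cC^\circ\le\cD^\circ\le\cD$ by Lemma~\ref{lem:monotone}. So $\cC$ is a solution. A copy of any solution $\cX$ in $\cC+2\sL_h$ meets the summand $\cC$ in a copy of some $\cD\le\cC$, and then $\cX\le\cD+2\sL_h$. Hence $\cD=\cC$ and $\cC\le\cX$.
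\end{proof}

The last two steps restore the components that are chains.

\begin{lemma}[Steps 8 and 9]\label{lem:all}
Write an arbitrary code as
\[
\cC=\cC_1+\sV_s,\qquad \cC_1=\cC^\circ+\sL_{\lambda_1}+\dots+\sL_{\lambda_p},
\]
with $p,s\ge0$ and all $\lambda_i\ge2$. Let $\cC'$ be the chain-free code $\cC^\circ+\sQ_{\lambda_1}+\dots+\sQ_{\lambda_p}$.
\begin{itemize}
\item[(i)] $\cC_1$ is the greatest $\cX$ such that $\cC^\circ\le\cX\le\cC'$ and $\cE\not\le\cX$ for every chain-free $\cE\le\cC'$ with $\cE\not\le\cC^\circ$.
\item[(ii)] $\cC$ is the least $\cX$ such that $\cC_1\le\cX\le\cC_1+s\sL_2$ and $\sV_{\omega(\cC)}\le\cX$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), the code $\cC_1$ is a solution by Lemma~\ref{lem:monotone}. Let $\cX$ be any solution. The code $\cX^\circ$ is a chain-free minor of both $\cX$ and $\cC'$, so $\cX^\circ\le\cC^\circ$. Lemma~\ref{lem:monotone} gives the reverse inequality. Thus $\cX=\cC^\circ+\sL_{\mu_1}+\dots+\sL_{\mu_q}$ for some $\mu_i\ge1$. Both $\omega_\ell(\sL_k)$ and $\omega_\ell(\sQ_k)$ equal $1$ for $\ell\le k$ and $0$ otherwise. So $\omega_\ell(\cX)\le\omega_\ell(\cC')$ reads
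\[
\#\{i\mid\mu_i\ge\ell\}\le\#\{i\mid\lambda_i\ge\ell\}\qquad(\ell\ge1).
\]
After sorting both sequences in decreasing order, we get $q\le p$ and $\mu_i\le\lambda_i$. Hence $\cX\le\cC_1$.

For (ii), the code $\cC$ is a solution. Any solution has $\cX^\circ=\cC^\circ$ by Lemma~\ref{lem:monotone}, and counting atoms shows that at least $p+s$ of its components are chains. In a copy of $\cC_1$ in $\cX$, the part $\cC^\circ$ lies in $\cX^\circ$, and the rest meets at most $p$ of these chains. Adding one member from each of $s$ other chains gives a copy of $\cC$.
\end{proof}

Table~\ref{tab:steps} collects the steps. In each row, the parameters of the descriptions belong to earlier rows.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|l|l|c|}
\hline
\textbf{Step} & \textbf{Codes} & \textbf{Recognized in} & \textbf{Rank needed}\\ \hline
0 & $\sV_k$, $\sK_k$ & Proposition~\ref{prop:base} & $O(r^3)$\\ \hline
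1 & $\Lambda_I$ & Lemma~\ref{lem:unions} & $O(r^3)$\\ \hline
2 & $\sU_I$ & Lemma~\ref{lem:unions} & $O(r^3)$\\ \hline
3 & tagged codes & Lemma~\ref{lem:tagged} & $O(r^3)$\\ \hline
4 & branched codes & Lemma~\ref{lem:branched} & $21r$\\ \hline
5 & $2\sL_h$ with $h\ge2$ & Lemma~\ref{lem:chains} & $6r+6$\\ \hline
6 & $\cD+2\sL_h$ with $h\ge\rk\cD+3$ & Lemma~\ref{lem:chains} & $9r+6$\\ \hline
7 & chain-free codes & Lemma~\ref{lem:chainfree} & $3r$\\ \hline
8 & codes with no one-member component & Lemma~\ref{lem:all}(i) & $2r$\\ \hline
9 & all codes & Lemma~\ref{lem:all}(ii) & $r$\\ \hline
\end{tabular}
\caption{The steps. The last column bounds the ranks of the codes used in recognizing a code of rank at most $r$, for $r\ge1$.}\label{tab:steps}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We begin with (ii). Start from a code of rank at most $r$ and follow its parameters back through Table~\ref{tab:steps}. The parameters in Step 9 have rank at most $2r$. Step 8 adds one member to each chain of length at least two, so its parameters have rank at most $3r$. Step 7 uses $h\le3r+3$. The branched parameters in Steps 5 and 6 therefore have rank at most $\max(6r+8,15r+6)\le21r$. Step 4 uses $m\le42r$, so its parameters have rank $O(r^3)$ by \eqref{eq:rank}. The parameters in Steps 1--3 have rank at most $2m^3+m+1=O(r^3)$.

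Choose $c$ so that $cr^3$ exceeds all these bounds by at least $4$. For $M\ge cr^3$, an automorphism of $\ptr M$ fixes the codes needed from Step 0 by Proposition~\ref{prop:base}(ii). It fixes those needed from each later step by Lemma~\ref{lem:transfer}(i). This proves (ii).

For (i), the least element $\sV_0$ has $\sV_1$ as its only neighbour. Every other code $\cC$ has a lower cover and the upper cover $\cC+\sV_1$. So a graph automorphism fixes $\sV_0$ and preserves the distance from $\sV_0$, which is the rank. It therefore preserves the directions of edges and restricts to an automorphism of every $\ptr M$. By (ii) it is the identity.

For (iii), both $\sV_2$ and $\sL_2$ cover only $\sV_1$. For $k\ge2$, the distinct codes $\sS_k$ and $\sK_k$ both cover exactly $\sV_k$ and $\sS_{k-1}$. Exchanging two codes of rank $r$ with the same lower covers is an automorphism of $\ptr r$.
\end{proof}

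\begin{proof}[Proof of Theorem~\ref{thm:definable}]
Since $\le$ is decidable, every definable relation is arithmetical. Conversely, membership in each class of Table~\ref{tab:steps} can be decided by a finite search, and the lemmas give the descriptions explicitly. The class in Step 0 is legible. Nine applications of Lemma~\ref{lem:transfer}(ii) show that $\pcode$ is legible, that is, the map $\sV_e\mapsto\langle e\rangle$ is definable. An arithmetical relation is the image under this map of a relation on the codes $\sV_e$, and the latter is definable by Proposition~\ref{prop:base}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Isomorphism to a given code and the graph of intersection-completion are decidable. Representability of an oriented matroid is decidable by Tarski's theorem \cite{tarski}, so the codes isomorphic to codes of representable oriented matroids can be computably enumerated. Open convexity in $\R^d$ is invariant under isomorphism \cite{morphisms}, and it is arithmetical uniformly in $d$ by Proposition~\ref{prop:convex}. Theorem~\ref{thm:definable} now applies in each case. Proposition~\ref{prop:base}(iii) translates sentences about $\mathbb N$ into sentences about $\pcode$, and decidability of $\le$ gives a translation in the other direction.
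\end{proof}

The formula for convexity quantifies over all of $\pcode$, so it is not a decision procedure. We do not know whether the bound $cr^3$ can be replaced by $r+O(1)$. Since our tags are not convex, the proof also leaves open whether the subposet of open convex codes has a nontrivial automorphism of its own.

\appendix

\section{Star forests and arithmetic in $\pcode$}\label{app:stars}

This appendix uses only Section~\ref{sec:poset}.

\begin{proof}[Proof of Proposition~\ref{prop:base}]
The codes of rank at most two are $\sV_0$, $\sV_1$, $\sV_2$, and $\sL_2$. A family of three members presents $\sQ_2$ if two of them cross, and otherwise any two members are nested or disjoint. So the codes of rank three are
\[
\sV_3,\qquad \sN,\qquad \sS_2,\qquad \sK_2,\qquad \sL_3,\qquad \sQ_2 .
\]
The first four cover $\sV_2$, and the last five cover $\sL_2$. Having a given fixed rank is a definable property, and it is preserved by automorphisms of $\ptr M$. We recognize the required objects in turn.
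\begin{enumerate}
\item Among the codes of rank two, $\sV_2$ has four upper covers and $\sL_2$ has five.
\item The codes not above $\sL_2$ are exactly the $\sV_k$. They form a chain of order type $\mathbb N$, and $\omega(\cX)$ is the largest $k$ with $\sV_k\le\cX$.
\item A code is a star forest exactly when all its minors of rank three lie above $\sV_2$.
\item The only star forest of rank four with at most two atoms is $2\sL_2$. The only code it covers is $\sN$.
\item The star forests not above $\sN$ are the codes $\sV_k$, $\sS_k$, and $\sK_k$. Within this class, $\sV_k$ is covered by $\sV_{k+1}$ and $\sS_k$ by $\sS_{k+1}$, while $\sK_k$ is maximal. So for $k\ge2$, the code $\sK_k$ is the only member of the class that has $k$ atoms and no upper cover in the class.
\end{enumerate}
These characterizations are first-order, which proves (i). The first four remain valid in $\ptr M$ for $M\ge4$, and so does the fifth when $k+2\le M$. This proves (ii).

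For (iii), the order and the successor function on the $\sV_k$ are definable. For distinct $a,b\ge2$, the least star forest above $\sK_a$ and $\sK_b$ is $\sK_a+\sK_b$, which has $a+b$ atoms. This defines addition for such pairs. For arbitrary $a\le b$, use the equivalence of $a+b=e$ with $(a+2)+(b+3)=e+5$.

As $\cX$ ranges over star forests, the set $\{k\mid\sK_{k+2}\le\cX\}$ ranges over all finite subsets of $\mathbb N$. We may therefore quantify over finite sets. For $a\ge1$, we have $a\mid b$ if and only if there is a finite set containing $b$ in which every nonzero element is $a$ more than another element. So divisibility is definable. Multiplication follows by a classical argument (see \cite{robinson}): the identity $a^2+a=\operatorname{lcm}(a,a+1)$ defines squaring, and $(a+b)^2=a^2+2ab+b^2$ then defines products.
\end{proof}

\section{Open convex neural codes}\label{app:convex}

The definition of convexity quantifies over arbitrary convex open sets. To apply Theorem~\ref{thm:definable}, we replace it by a statement about integers.

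\begin{proposition}\label{prop:convex}
The set of pairs $(e,d)$ such that $\langle e\rangle$ is open convex in $\R^d$ is arithmetical.
\end{proposition}
\begin{proof}
Let $\cC\subseteq2^{[n]}$. We may assume that $n,d\ge1$ and that every neuron occurs in a codeword. For a positive integer $L$, an \emph{$L$-certificate} consists of points $q_c$ in the closed unit ball, for $c\in\cC$, and concave $1$-Lipschitz functions $g_1,\dots,g_n:\R^d\to\R$ with $|g_i(0)|\le1$, such that
\begin{itemize}
\item[(a)] $g_i(q_c)\ge1/L$ for $i\in c$, and $g_i(q_c)\le0$ for $i\notin c$;
\item[(b)] for every $\sigma\in2^{[n]}\setminus\cC$ and $p\in\R^d$,
\[
\min_{i\in\sigma}g_i(p)\le L\max\bigl(\{0\}\cup\{g_j(p)\mid j\notin\sigma\}\bigr).
\]
\end{itemize}
Given a certificate, the sets $\{g_i>0\}$ realize $\cC$. Condition (a) supplies every codeword, and (b) excludes all other patterns.

Conversely, let $U_1,\dots,U_n$ realize $\cC$, and choose a point $q_c$ with pattern $c$ for each codeword. After scaling and intersecting with a ball, we may assume that these points and sets lie in the open unit ball. Let $g_i$ be the signed distance to the boundary of $U_i$, positive inside. It is concave and $1$-Lipschitz, and $|g_i(0)|\le1$. Put $\varepsilon=\min\{g_i(q_c)\mid c\in\cC,\ i\in c\}>0$ and take $L\ge5/\varepsilon$. Then (a) holds.

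To check (b), suppose that $\rho=\min_{i\in\sigma}g_i(p)>0$. Note that $\rho\le1$ and $|p|\le1$. The closed ball $B$ of radius $\rho/2$ about $p$ lies in every $U_i$ with $i\in\sigma$. Since $\sigma\notin\cC$, the function $G(x)=\max_{j\notin\sigma}g_j(x)$ is positive on $B$. For each set $\tau$ contained in a codeword, choose such a codeword $c$ and put $w_\tau=q_c$. For $x\in B$, define
\[
\tau(x,u)=\{j\notin\sigma\mid g_j(x)>uG(x)\},\qquad y(x)=\int_0^1w_{\tau(x,u)}\,du .
\]
The set $\tau(x,u)$ is contained in the codeword of $x$, so $y$ is well defined, and it is continuous by dominated convergence. If $j\notin\sigma$ attains the maximum $G(x)$, then $j\in\tau(x,u)$ for all $u<1$, so concavity gives $g_j(y(x))\ge\varepsilon$.

The map $x\mapsto p+\frac\rho4(p-y(x))$ sends $B$ to itself, and so has a fixed point $x$ by Brouwer's theorem. Then $p=(4x+\rho\,y(x))/(4+\rho)$. For $j$ attaining $G(x)$, concavity gives $g_j(p)\ge\rho\varepsilon/5\ge\rho/L$. This proves (b).

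Finally, fix $\cC$, $d$, and $L$. Treat the points $q_c$ and the values $g_i(p)$ for $p\in\mathbb Q^d$ as unknowns, in the compact ranges $|q_c|\le1$ and $|g_i(p)|\le1+|p|$. At rational points, impose the Lipschitz inequalities, midpoint concavity, condition (b), and
\[
g_i(p)\ge1/L-|p-q_c|\quad(i\in c),\qquad g_i(p)\le|p-q_c|\quad(i\notin c).
\]
By continuous extension, the solutions correspond to the $L$-certificates. The constraints are closed and semialgebraic over $\mathbb Q$, and they can be computably listed. By compactness, they have a common solution if and only if the first $t$ of them do for every $t$. Solvability of the first $t$ constraints is decidable \cite{tarski}. Thus open convexity in $\R^d$ is obtained from a decidable relation by the quantifiers $\exists L\,\forall t$.
\end{proof}

\end{document}
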